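# Retracts of Balls in Sub-Riemannian and Riemannian Problems on the Lie Groups SH(2)^N and UT(N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the topology of metric balls in three families of left-invariant problems on groups diffeomorphic to Euclidean space: $N$ copies of the standard control system on SH(2) with a coupled quadratic cost, Riemannian metrics on $\mathrm{SH}(2)^N$, and Riemannian metrics on the nilpotent group $\mathrm{UT}(N)$ of unitriangular matrices. On SH(2) itself all spheres are topological spheres. We prove that, for large $N$ and a suitable cost, any given compact simply connected polyhedron is a retract of a ball in each family. More precisely, we characterize the finite connected complexes that are homotopy retracts of such balls. They are the same as for balls in arbitrary connected Lie groups, and closed orientable surfaces of genus at least two are not among them. The main step realizes any flat torus, with its distances preserved up to a prescribed error, as a homotopy retract of a ball of prescribed large radius.

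## 1 Introduction

A left-invariant sub-Riemannian problem is regarded as solved when its cut locus, optimal synthesis and spheres are known. This has been achieved on a number of groups of low dimension, see the survey [1]. On the group SH(2) of motions of the pseudo-Euclidean plane, Butt, Sachkov and Bhatti [2] proved that the cut locus lies in a plane and that at most two minimizers reach any point. For the standard Riemannian metric on the same group, known as Sol, Coiculescu and Schwartz [3] found the cut locus and deduced that all spheres are topological spheres.

It is natural to ask which of these features are general laws for simply connected solvable, or at least nilpotent, groups. Several results point to simple behaviour. In Carnot groups the dilations show that spheres are topological spheres, and Le Donne and Paddeu [4] proved that there are no nonconstant normal loops. Small sub-Riemannian balls are topological balls in step two by Baryshnikov [5], and under an index condition by Rizzi and Rovelli [6].

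In the other direction, Wheeler [7] answered a question of Böhm and Lafuente by constructing a closed geodesic on a six-dimensional simply connected nilpotent group. This is the closest earlier result that we know. A closed geodesic need not be optimal on long arcs, so its existence does not by itself decide the topology of balls.

In this paper we determine which finite complexes are homotopy retracts of balls when the dimension is allowed to grow. It turns out that contractibility, solvability and nilpotency of the group impose no restriction. It is enough to take many copies of the control system of [2] and to change only the quadratic cost. The following statements hold in each of the three families of the abstract, with $N$ and the cost depending on the data.

- Any flat torus can be mapped into the group with arbitrarily small additive distortion of distances, as a homotopy retract of an arbitrarily large ball (Theorem 4.1).
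- The group can contain an isometrically embedded circle. In the Riemannian families this is a closed geodesic every half of which is optimal (Theorem 4.2).
- A finite connected complex occurs as a homotopy retract of a ball if and only if it does so in some connected Lie group, and if and only if it satisfies a topological condition that we call reversibility (Theorem 5.1). All simply connected complexes are reversible. In particular, spheres and Riemannian cut loci carry arbitrary cohomology in the sense of Corollary 5.1.

Three ideas are borrowed. Describing an element of a metabelian group by the flow that a path leaves behind is standard for discrete groups [8]. The integrality in Lemma 3.1 is a finite-dimensional trace of the topology of spaces of integral cycles, found by Almgren [9]. The obstruction in Proposition 5.1 is related to the transitionally commutative bundles of Adem and Gómez [10]. No results of these three papers are used.

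Section 2 states the problem and the standard facts we need. Section 3 constructs costs for which an integral along closed trajectories is nearly an integer. Sections 4 and 5 contain the main results, on flat tori and on balls respectively. Section 6 lists what remains open.

## 2 Previous Work

### 2.1 Problem Statement

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\mathfrak g$. A *structure* on $G$ is a subspace $\Delta\subset\mathfrak g$ that generates $\mathfrak g$, together with a positive definite quadratic form $Q$ on $\Delta$, called the cost. The structure is Riemannian if $\Delta=\mathfrak g$.

A *trajectory* is a Lipschitz curve whose control $q^{-1}\dot q$ lies in $\Delta$. Its length is $\int\sqrt{Q(q^{-1}\dot q)}\,dt$. We write $d$ for the resulting distance, and
$$B_r=\{q\mid d(e,q)<r\},\qquad S_r=\{q\mid d(e,q)=r\}.$$

The product of $N$ copies of the system of [2] is
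$$\dot x_j=a_j\cosh z_j,\qquad \dot y_j=a_j\sinh z_j,\qquad \dot z_j=b_j,\qquad j=1,\dots,N. \tag{2.1}$$
We consider three families of structures.

- **F1.** $G=\mathrm{SH}(2)^N$ with system (2.1) and any positive definite cost $Q(a,b)$.
- **F2.** $G=\mathrm{SH}(2)^N$ with any Riemannian structure.
- **F3.** $G=\mathrm{UT}(N)$, the group of real upper unitriangular $N\times N$ matrices, with any Riemannian structure.

Each of these groups is diffeomorphic to a Euclidean space.

A space $K$ is a *homotopy retract* of $U$ if there are continuous maps $K\to U\to K$ whose composition is homotopic to the identity. We ask which finite connected simplicial complexes are homotopy retracts of balls.

### 2.2 Known Results

We use the following standard facts, see [11].

- **K1.** The distance $d$ induces the topology of $G$, closed balls are compact, and any two points are joined by a minimizer.
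- **K2.** If a bounded sequence of controls in $L^\infty([0,1],\mathfrak g)$ converges weakly-$*$, then the corresponding trajectories from $e$ converge uniformly to the trajectory of the limit control.
- **K3.** For a Riemannian structure the cut locus $\mathrm{Cut}$ of $e$ is closed, and the exponential mapping identifies $B_r\setminus\mathrm{Cut}$ with a star-shaped domain.

From topology we use homotopy extension, general position and Alexander duality [12].

## 3 Closed Trajectories of Bounded Length

The construction proceeds in four steps.

1. We select three controls $(u_1,u_2,v)$. The first two draw a plane curve, and the group coordinates record integrals along it. The control $v=1$, applied for unit time, has the same effect as drawing a fixed figure eight.
2. Winding numbers are integers. If the group records enough integrals, this forces $\int v\,dt$ to be nearly an integer on every closed trajectory of bounded length.
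3. We take $m$ such triples, make the controls $u$ cheap, and make all unselected controls expensive. Then $\int v\,dt$ modulo $\mathbb Z^m$ is nearly a function of the endpoint. This maps a large ball to a flat torus.
4. We find the required complexes inside balls of flat tori.

### 3.1 Integrals along Plane Curves

Let $\Pi_+=[0,1]^2$ and $\Pi_-=[-1,0]^2$. Let $\Gamma$ be the closed polygon that starts at the origin, runs along $\partial\Pi_+$ counterclockwise, and then runs along $\partial\Pi_-$ clockwise. It has length 8, and its vertical sides have total length 4.

For a continuous function $f$ on $\mathbb R^2$ put
$$Jf(\zeta)=\oint_\Gamma f(\zeta+\zeta')\,d\zeta'_2 .$$
For smooth $f$, Green's formula gives
$$Jf(\zeta)=\iint_{\zeta+\Pi_+}\partial_1f-\iint_{\zeta+\Pi_-}\partial_1f. \tag{3.1}$$
For bounded measurable controls $u=(u_1,u_2)$ and $v$ on $[0,t_1]$, define
$$\zeta(t)=\int_0^tu\,d\tau,\qquad I_t(f)=\int_0^t\big(u_2\,f(\zeta)+v\,Jf(\zeta)\big)\,d\tau. \tag{3.2}$$

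**Lemma 3.1.** *Let $\mathcal P_1\subset\mathcal P_2\subset\cdots$ be linear spaces of continuous functions on $\mathbb R^2$ whose union is dense for uniform convergence on compact sets. Let $L,\delta>0$. For all large $n$, the conditions*
$$\int_0^{t_1}(|u|+|v|)\,dt\le L,\qquad \zeta(t_1)=0,\qquad I_{t_1}(f)=0\quad\text{for all } f\in\mathcal P_n$$
*imply that $\int_0^{t_1}v\,dt$ is within $\delta$ of an integer.*

*Proof.* Fix an integer $h\ge 2L+2$. Consider the closed discs of radius $1/(4h)$ centred at the points of $h^{-1}\mathbb Z^2$. Their mutual distances are at least $1/(2h)$, so a curve of length at most $L$ meets at most $2hL+1<h^2$ of them. The centres fall into $h^2$ classes $c+\mathbb Z^2$. Hence every such curve misses all discs of some class.

Take a smooth function $\varphi$ of integral 1 supported in the disc centred at the origin. For one representative $c$ of each class put
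$$\psi_c(\zeta)=\sum_{k\in\mathbb Z^2}k_1\,\varphi(\zeta-c-k),\qquad F_c(\zeta)=\int_0^{\zeta_1}\psi_c(s,\zeta_2)\,ds .$$
The function
$$\psi_c(\zeta+(1,1))-\psi_c(\zeta)=\sum_{k\in\mathbb Z^2}\varphi(\zeta-c-k)$$
has integral 1 over every translate of $\Pi_-$. Since $\Pi_+=\Pi_-+(1,1)$, formula (3.1) gives $JF_c\equiv1$.

For all large $n$, the space $\mathcal P_n$ contains functions $f_c$ with $|f_c-F_c|\le\delta/(4L)$ on the disc $|\zeta|\le L+2$, for all $h^2$ values of $c$.

Now let $(u,v)$ satisfy the hypotheses. Choose $c$ so that the closed curve $\zeta(t)$ misses the discs centred at $c+\mathbb Z^2$. The form $F_c\,d\zeta_2$ is closed outside these discs, and its period around the disc at $c+k$ is the integer $k_1$. So its integral along $\zeta(t)$ is an integer. Together with $JF_c\equiv 1$ this gives
$$I_{t_1}(F_c)\in\mathbb Z+\int_0^{t_1}v\,dt .$$
On the other hand,
$$|I_{t_1}(F_c)|=|I_{t_1}(F_c-f_c)|\le\frac{\delta}{4L}\int_0^{t_1}(|u_2|+4|v|)\,dt\le\delta. \qquad\square$$

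### 3.2 Realization on the Groups

**Proposition 3.1.** *For any $L,\delta>0$ there are a Lie group $H$ and linearly independent left-invariant fields $X_1,X_2,Y$ on $H$ such that the system*
$$\dot q=u_1X_1+u_2X_2+vY,\qquad q(0)=e, \tag{3.3}$$
*has the following properties.*

1. *The control $u=\dot\Gamma$, $v=0$ steers $e$ to $\exp Y$.*
2. *On every closed trajectory with $\int(|u|+|v|)\,dt\le L$, the number $\int v\,dt$ is within $\delta$ of an integer.*

*One can take for $H$ a power of $\mathrm{SH}(2)$, with the three fields in the distribution of (2.1). One can also take a unitriangular group.*

*Proof.* We realize (3.2) in two ways. Let $n\ge2$.

*Powers of SH(2).* Take one factor for each $\xi\in\{0,\dots,n\}^2$. Let $\mathcal P_n$ be spanned by the functions
$$f_\xi(\zeta)=\cosh\langle\xi,\zeta\rangle,\qquad g_\xi(\zeta)=\sinh\langle\xi,\zeta\rangle .$$
The union of these spaces contains all polynomials in $e^{\zeta_1},e^{\zeta_2}$, so it is dense.

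The function $\partial_1g_\xi$ is even and $\Pi_-=-\Pi_+$. Thus $Jg_\xi(0)=0$ by (3.1). Put $\beta_\xi=Jf_\xi(0)$. The addition formulas for the hyperbolic functions give
$$Jf_\xi=\beta_\xi f_\xi,\qquad Jg_\xi=\beta_\xi g_\xi .$$
Define (3.3) by substituting into (2.1) the controls
$$a_\xi=u_2+\beta_\xi v,\qquad b_\xi=\langle\xi,u\rangle .$$
The trajectory from $e$ is then
$$x_\xi(t)=I_t(f_\xi),\qquad y_\xi(t)=I_t(g_\xi),\qquad z_\xi(t)=\langle\xi,\zeta(t)\rangle .$$

*Unitriangular groups.* Let $\mathcal P_n$ be the space of polynomials of degree at most $n$. The plane acts on $\mathcal P_n^*$ by $(T_\zeta\mu)(f)=\mu(f(\zeta+\cdot))$. Form the group $\mathcal P_n^*\rtimes\mathbb R^2$ with product
$$(\mu,\zeta)(\mu',\zeta')=(\mu+T_\zeta\mu',\ \zeta+\zeta').$$
Take the left-invariant fields whose values at $e$ are
$$X_1=(0,e_1),\qquad X_2=(f\mapsto f(0),\ e_2),\qquad Y=(f\mapsto Jf(0),\ 0).$$
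The trajectory from $e$ is $(I_t|_{\mathcal P_n},\zeta(t))$.

This group acts faithfully on $\mathcal P_n^*$ by the affine maps $\mu'\mapsto\mu+T_\zeta\mu'$. Their matrices are unitriangular in the basis dual to the monomials, suitably ordered by degree. So the group embeds in $H=\mathrm{UT}(\dim\mathcal P_n+1)$, and we extend the three fields to $H$ by left invariance.

In both cases, the point $q(t)$ and the pair $(I_t|_{\mathcal P_n},\zeta(t))$ determine each other. Property 2 follows from Lemma 3.1 for large $n$.

The control $(\dot\Gamma,0)$, and the control $(0,1)$ applied for unit time, both lead to $\zeta=0$ and $I(f)=Jf(0)$. This is property 1.

Finally, $X_1$ and $X_2$ have independent $\zeta$-components, while the $\zeta$-component of $Y$ vanishes. Also $Y\neq0$, because $Jf(0)>0$ for $f=\cosh\zeta_1$ and for $f=\zeta_1^2$. So the three fields are independent. $\square$

### 3.3 Choice of the Cost

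Fix $m\ge1$ and a Euclidean norm $\|\cdot\|$ on $\mathbb R^m$. The standard Euclidean norm is still denoted by $|\cdot|$.

Let $H$ be a group from Proposition 3.1. For all large $N$, the group $H^m$ embeds in the group $G$ of the corresponding family, as a product of factors or by block diagonal matrices. We obtain $3m$ independent vectors $X_1^i,X_2^i,Y^i\in\Delta$. Choose a complement $W$ to their span in $\Delta$, with any Euclidean norm.

A control now has components $u\in\mathbb R^{2m}$, $v\in\mathbb R^m$ and $w\in W$. We use the cost
$$Q=\kappa^2|u|^2+\|v\|^2+M^2|w|^2,\qquad \kappa,M>0. \tag{3.4}$$
For a trajectory $\gamma$ put
$$\Theta(\gamma)=\int v\,dt\in\mathbb R^m .$$
This quantity is left-invariant, additive under concatenation and odd under reversal. Moreover, $\|\Theta(\gamma)\|$ does not exceed the length of $\gamma$.

**Proposition 3.2.** *Let $\kappa,\delta,L>0$. In each of the families F1–F3 one can choose $H$, and then for every large $N$ a number $M$, so that every closed trajectory $\gamma$ of length at most $L$ for the cost (3.4) satisfies*
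$$\min_{k\in\mathbb Z^m}\|\Theta(\gamma)-k\|<\delta. \tag{3.5}$$

*Proof.* By left invariance we may assume that trajectories start at $e$.

A closed trajectory with $w=0$ consists of $m$ closed trajectories of (3.3). If its length is at most $L$, each of them satisfies $\int(|u^i|+|v_i|)\,dt\le L'$, where $L'$ depends only on $L$, $\kappa$ and $\|\cdot\|$. By Proposition 3.1 we can choose $H$ so that the left side of (3.5) is at most $\delta/2$ for all such trajectories.

Now fix $N$. Suppose that (3.5) fails for closed trajectories $\gamma_\nu$ of length at most $L$, with weights $M_\nu\to\infty$. Parametrize them on $[0,1]$ with constant speed. Then $(u_\nu,v_\nu)$ is bounded in $L^\infty$, and $w_\nu\to0$ in $L^\infty$.

By K2, a subsequence converges to a closed trajectory $\gamma$ with $w=0$ and length at most $L$. Along this subsequence $\Theta(\gamma_\nu)\to\Theta(\gamma)$. So the left side of (3.5) is at least $\delta$ for $\gamma$, which contradicts the choice of $H$. $\square$

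## 4 Flat Tori and Optimal Synthesis

### 4.1 Retraction of a Ball onto a Flat Torus

**Theorem 4.1.** *Let $T$ be a flat torus with base point $o$, distance $d_T$ and diameter $D$. Let $\varepsilon>0$ and $R>D+\varepsilon$. For all large $N$, each of the families F1–F3 contains a structure that admits continuous maps*
$$\sigma:T\to B_R,\qquad \pi:B_R\to T,\qquad \sigma(o)=e,$$
*with the following properties for all $x,x'\in T$ and $q,q'\in B_R$.*

1. $|d(\sigma x,\sigma x')-d_T(x,x')|\le\varepsilon$.
2. $d_T(\pi q,\pi q')\le d(q,q')+\varepsilon$ *and* $d_T(o,\pi q)\le d(e,q)+\varepsilon$.
3. $d_T(\pi\sigma x,x)\le\varepsilon$, *and $\pi\sigma$ is homotopic to the identity along shortest segments.*

*Proof.* Write $T=(\mathbb R^m,\|\cdot\|)/\mathbb Z^m$ with $o=0$. Decreasing $\varepsilon$, we may assume that every nonzero vector of $\mathbb Z^m$ has norm at least $2\varepsilon$. Put $\delta=\varepsilon/4$. Choose $\kappa$ so that
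$$8\kappa|x|\le\delta\quad\text{whenever }\|x\|\le2D .$$
Take the structure of Proposition 3.2 with $L=5R$.

*The map $\sigma$.* Let $\eta:\mathbb R\to H$, $\eta(0)=e$, be the trajectory of (3.3) with $v=0$ that runs backwards along $\Gamma$ once per unit time, with $|u|=8$. By Proposition 3.1,
$$\eta(t+1)=\exp(-Y)\,\eta(t).$$
Therefore the curve $\chi(t)=\exp(tY)\,\eta(t)$ has period 1. Put
$$\sigma(x)=(\chi(x_1),\dots,\chi(x_m))\in H^m\subset G .$$

Given two points of $T$, choose lifts $x,x'$ with $\|x\|\le D$ and $\|x'-x\|=d_T(x,x')$. Join $\sigma(x)$ to $\sigma(x')$ by three arcs:

- return along the curves $\eta$, in all factors simultaneously, to $\exp\sum x_iY^i$;
- apply the constant control $v=x'-x$ for unit time;
- follow the curves $\eta$ to $\sigma(x')$.

The first and last arcs have lengths $8\kappa|x|$ and $8\kappa|x'|$. So the resulting trajectory $\gamma_{x,x'}$ satisfies
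$$\Theta(\gamma_{x,x'})=x'-x,\qquad \operatorname{length}\gamma_{x,x'}\le d_T(x,x')+2\delta. \tag{4.1}$$
In particular, $\sigma(T)\subset B_R$.

Close $\gamma_{x,x'}$ by a minimizer. The loop has length less than $2R$, so (3.5) gives $d_T(x,x')\le d(\sigma x,\sigma x')+\delta$. This proves item 1.

*The map $\pi$.* Cover $B_R$ by finitely many open balls of radius $\delta$ whose centres $q_i$ satisfy $d(e,q_i)\le R$. Let $\psi_i$ be a partition of unity on $B_R$ with supports in these balls. Let $\gamma_i$ be a minimizer from $e$ to $q_i$, and let $\theta_i\in T$ be the class of $\Theta(\gamma_i)$.

Take $q\in B_R$ and any trajectory $\gamma$ from $e$ to $q$ of length at most $3R$. Suppose $d(q,q_i)<\delta$. Then $\gamma$, a minimizer from $q$ to $q_i$, and the reverse of $\gamma_i$ form a loop of length at most $5R$. By (3.5), the point $\theta_i$ has a lift $\tilde\theta_i\in\mathbb R^m$ with
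$$\|\tilde\theta_i-\Theta(\gamma)\|<2\delta .$$

These lifts have mutual distances less than $4\delta$. Since nonzero lattice vectors have norm at least $8\delta$, this last property determines the lifts up to a common integer translation. Hence
$$\pi(q)=\sum_i\psi_i(q)\,\tilde\theta_i \pmod{\mathbb Z^m}$$
does not depend on $\gamma$. The lifts chosen at $q$ also serve at all nearby points, so $\pi$ is continuous.

By convexity of the norm,
$$d_T(\pi(q),\Theta(\gamma))<2\delta \tag{4.2}$$
for every trajectory $\gamma$ from $e$ to $q$ of length at most $3R$.

Apply (4.2) to a minimizer from $e$ to $q$, and to its concatenation with a minimizer from $q$ to $q'$. This gives item 2.

Apply (4.2) to the trajectory $\gamma_{0,x}$. This gives $d_T(\pi\sigma x,x)<2\delta$, which is less than the injectivity radius of $T$. Item 3 follows. $\square$

The groups under consideration are contractible, so paths from $e$ to $q$ can be chosen continuously in $q$. Theorem 4.1 shows that such a choice may have to be arbitrarily far from optimal.

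**Corollary 4.1.** *Let $m\ge1$ and $R>1$. For all large $N$, each of the families F1–F3 contains a structure with the following properties.*

1. *The $m$-torus is a homotopy retract of $B_r$ for every $r\in[1,R]$, and $B_1$ is not contractible in $B_R$.*
2. *Suppose $B_1$ is covered by open sets, on each of which a trajectory from $e$ to $q$ of length less than $R$ is chosen continuously in $q$. Then the cover has at least $m+1$ sets.*

*Proof.* Apply Theorem 4.1 to an $m$-torus with $D+\varepsilon<1$. Item 1 is immediate.

In item 2, the chosen trajectories contract each set $O$ of the cover inside $B_R$. Hence $\sigma^{-1}(O)$ is contractible in $T$. The torus has cup-length $m$, so it cannot be covered by $m$ such open sets. $\square$

### 4.2 Closed Trajectories with Optimal Halves

**Theorem 4.2.** *For all large $N$, each of the families F1–F3 contains a structure with a closed trajectory of length $\ell>0$ such that every arc of length $\ell/2$ is a minimizer. In F2 and F3 this trajectory is a smooth closed geodesic whose cut time is $\ell/2$ at each of its points.*

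*Proof.* Apply Proposition 3.2 with $m=1$, $\|\cdot\|=|\cdot|$, $\kappa=1/8$, $\delta=1/4$ and $L=2$. The arc $\exp(tY)$, $0\le t\le1$, followed by the reversed figure eight, is a closed trajectory of length 2 with $\Theta=1$.

By K2 there is a shortest closed trajectory $\gamma$ with $|\Theta(\gamma)|\ge1/2$. Its length $\ell$ lies in $[1/2,2]$.

Suppose that two points of $\gamma$ are joined by a trajectory shorter than both arcs between them. It splits $\gamma$ into two closed trajectories shorter than $\ell$, whose values of $\Theta$ add up to $\Theta(\gamma)$. Each has $|\Theta|<1/2$ by minimality, and hence $|\Theta|<1/4$ by (3.5). This contradicts $|\Theta(\gamma)|\ge1/2$.

Thus every arc of length $\ell/2$ is a minimizer. In the Riemannian case a locally minimizing curve is a smooth geodesic. $\square$

## 5 Balls, Spheres and Cut Locus

### 5.1 Reversible Complexes

**Definition 5.1.** Two continuous maps $f^+,f^-$ from a simplicial complex to a space are *opposite* if they send all vertices to one common point and
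$$f^-((1-t)s+ts')=f^+(ts+(1-t)s'),\qquad 0\le t\le1,$$
for every edge $ss'$. A finite connected complex $K$ is *reversible* if, after a subdivision, there are opposite maps $f^\pm:K\to K$ with $f^+$ homotopic to the identity.

**Proposition 5.1.**

1. *If a finite connected complex has a based self-map inducing $g\mapsto g^{-1}$ on its fundamental group, then it is reversible. In particular, every finite simply connected complex is reversible.*
2. *A closed orientable surface of genus at least two is not reversible.*

*Proof.* (1) Let $\phi$ be such a self-map. By homotopy extension, deform the identity to a map $f^+$ that sends all vertices to the base point. On each edge, the loop $\phi f^+$ is homotopic to the reversed loop $f^+$. A second homotopy extension deforms $\phi f^+$ to a map opposite to $f^+$.

(2) Let $K$ be such a surface, and suppose that $f^\pm$ exist. Under $f^+$, the edges of a triangle give classes $g$, $g'$ and $gg'$ in $\pi_1(K)$. Since $f^-$ extends over the triangle, $g^{-1}g'^{-1}=(gg')^{-1}$. So $g$ and $g'$ commute.

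In $\pi_1(K)$, the centralizer of a nontrivial element is infinite cyclic, and it is the unique maximal cyclic subgroup containing that element. Take a wedge of circles, one for each maximal cyclic subgroup that contains a nontrivial edge class. Map each circle to a generator of its subgroup.

Every edge class lifts to a power of one circle. The three classes of a triangle lift to the same circle, so the lift extends over the triangle. Since $\pi_2(K)=0$, the map $f^+$ factors through the wedge up to homotopy. This is impossible, because $f^+$ acts as the identity on $H_2(K)\neq0$. $\square$

**Lemma 5.1.** *If a finite connected complex $K$ is a homotopy retract of a ball $B_r$, for some structure on some connected Lie group, then $K$ is reversible.*

*Proof.* The inversion $\iota(q)=q^{-1}$ preserves $B_r$. Call a closed trajectory $\gamma:[0,1]\to G$ based at $e$ *short* if its length is less than $2r$.

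For a short loop, the map
$$(s,t)\mapsto\gamma(s)^{-1}\gamma(t),\qquad 0\le s\le t\le1,$$
takes values in $B_r$, because any two points of the loop are at distance less than $r$. On the three sides of this triangle, the map equals $\gamma$, $\iota\gamma$ and the constant $e$. Hence $\iota\gamma$ is homotopic in $B_r$, with fixed base point, to the reverse of $\gamma$.

Let $i:K\to B_r$ and $\rho:B_r\to K$ satisfy $\rho i\simeq\mathrm{id}$. Choose $\varepsilon>0$ with $i(K)\subset B_{r-\varepsilon}$. Choose a contractible open set $O$ and $\varepsilon'\in(0,\varepsilon)$ with $B_{\varepsilon'}\subset O\subset B_\varepsilon$. Subdivide $K$ so that the image of each edge has diameter less than $\varepsilon'$.

The image of an edge $ss'$ and a minimizer from $i(s)$ to $i(s')$ both lie in the contractible set $i(s)O\subset B_r$. So they are homotopic in $B_r$ with fixed endpoints. Replace each edge by such a minimizer. Then drag each vertex to $e$ along a minimizer. Every edge becomes a loop of length less than $2(r-\varepsilon)+\varepsilon'<2r$.

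By homotopy extension, $i$ is homotopic to a map $g^+:K\to B_r$ that sends vertices to $e$ and edges to short loops. By the property of short loops and another homotopy extension, $\iota g^+$ is homotopic to a map $g^-$ opposite to $g^+$. The maps $f^\pm=\rho g^\pm$ satisfy Definition 5.1. $\square$

### 5.2 Balls in Flat Tori

**Lemma 5.2.** *Every reversible complex $K$ is a homotopy retract of an open ball in a flat torus.*

*Proof.* We may assume that $k=\dim K\ge1$ and that $K$ is already subdivided as in Definition 5.1. Realize $K$ linearly in a Euclidean space. Dilate it so that the 2-neighbourhood in $K$ of any point lies in the open star of a vertex.

Take a subdivision $K'$ whose simplices have squared diameter at most $1/(2k+2)$. Let $p_0,\dots,p_m$ be its vertices. For each $i$, choose a vertex $s_i$ of $K$ whose open star contains the 2-neighbourhood of $p_i$.

*The torus.* On $\mathbb R^{m+1}$, with standard basis $e_0,\dots,e_m$, put
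$$\|x\|^2=|x|^2+\Big|\sum_ix_ip_i\Big|^2 .$$
Let
$$E=\Big\{x\ \Big|\ \sum x_i=1\Big\},\qquad P=E\cap\mathbb Z^{m+1},\qquad \Lambda=\Big\{n\in\mathbb Z^{m+1}\ \Big|\ \sum n_i=0\Big\}.$$
Then $T=E/\Lambda$ is a flat torus, and $P$ projects to a single point $o$. Let $U\subset T$ be the open unit ball centred at $o$.

*An auxiliary complex.* Let $\mathcal C$ be the abstract simplicial complex with vertex set $P$ whose simplices are the sets of $\|\cdot\|$-diameter less than 2. For $n\in\Lambda$, the integer $|n|^2$ is even. So adjacent vertices of $\mathcal C$ differ by a vector $e_i-e_j$ with $|p_i-p_j|<\sqrt2$.

Every simplex with at least two vertices has one of the forms
$$\{n+e_i\mid i\in A\},\qquad \{n-e_i\mid i\in A\},\qquad n\in\mathbb Z^{m+1}. \tag{5.1}$$
To see this, translate and relabel so that the simplex contains $0$ and $e_1-e_0$. Any further vertex is then $e_i-e_0$ or $e_1-e_j$, with $i,j\notin\{0,1\}$. Vertices of these two kinds are at distance at least 2 from each other, so only one kind occurs.

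In the first form of (5.1), $n$ is the coordinatewise minimum of the vertices. In the second it is their coordinatewise maximum. It follows that a simplex with at least three vertices has exactly one representation (5.1). An edge has exactly two:
$$n+e_i=n'-e_j,\qquad n+e_j=n'-e_i,\qquad n'=n+e_i+e_j. \tag{5.2}$$

*The map $U\to K$.* For a simplex (5.1), the open stars of the vertices $s_i$, $i\in A$, all contain the points $p_j$, $j\in A$. So these vertices span a simplex of $K$. Define $\Omega:\mathcal C\to K$ in barycentric coordinates by
$$\Omega\Big(\sum_{i\in A}t_i\,[n\pm e_i]\Big)=f^\pm\Big(\sum_{i\in A}t_is_i\Big).$$
All vertices go to the same point. The two formulas agree on an edge (5.2) precisely because $f^+$ and $f^-$ are opposite. Thus $\Omega$ is well defined, continuous and $\Lambda$-invariant.

The preimage of $U$ in $E$ is the union of the open unit balls centred at the points of $P$. On it, normalize the functions $\max(0,1-\|x-n\|)$, $n\in P$, to a partition of unity $\psi_n$. The map $x\mapsto\sum_n\psi_n(x)[n]$ takes values in $\mathcal C$ and commutes with $\Lambda$. Its composition with $\Omega$ descends to a map $\omega:U\to K$.

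*The map $K\to U$.* Let $p=\sum_{i\in A}x_ip_i$ lie in the simplex of $K'$ with index set $A$. Let $\alpha(p)\in T$ be the class of $x=\sum_{i\in A}x_ie_i$. Then
$$\sum_{i\in A}x_i\|x-e_i\|^2=1-|x|^2+\sum_{i\in A}x_i|p-p_i|^2\le1-\frac1{k+1}+\frac1{2k+2}<1 .$$
So $\|x-e_i\|<1$ for some $i$, and $\alpha(K)\subset U$.

*The composition.* For this $x$, suppose that $\psi_n(x)>0$. Then $|x_j-n_j|<1$ for all $j$. Hence all $n_j$ are nonnegative, and $n_j=0$ for $j\notin A$. Since $\sum n_j=1$, we get $n=e_i$ with $i\in A$. Therefore
$$\omega\alpha(p)=f^+(g(p)),\qquad g(p)=\sum_{i\in A}\psi_{e_i}(x)\,s_i .$$

The point $p$ lies in the open star of each $s_i$, $i\in A$. So $g(p)$ belongs to the smallest simplex of $K$ containing $p$. Thus $g$ is homotopic to the identity along segments, and $\omega\alpha\simeq f^+\simeq\mathrm{id}$. $\square$

### 5.3 Characterization of Retracts of Balls

**Theorem 5.1.** *For a finite connected simplicial complex $K$ the following are equivalent.*

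1. *$K$ is a homotopy retract of an open ball of some left-invariant Riemannian or sub-Riemannian structure on some connected Lie group.*
2. *$K$ is reversible.*
3. *$K$ is a homotopy retract of an open ball in a flat torus.*
4. *For all large $N$, each of the families F1–F3 contains a structure whose ball $B_1$ retracts onto a subset homeomorphic to $K$.*

*These conditions hold for every simply connected $K$. They fail for closed orientable surfaces of genus at least two.*

*Proof.* Lemmas 5.1 and 5.2 give $1\Rightarrow2\Rightarrow3$. The implication $4\Rightarrow1$ is trivial. The last two assertions are Proposition 5.1.

Assume item 3. After rescaling, we have maps $\alpha:K\to U$ and $\omega:U\to K$ with $\omega\alpha\simeq\mathrm{id}$, where $U$ is the open unit ball of a flat torus. Choose $\varepsilon>0$ so that $d_T(o,\alpha(p))<1-2\varepsilon$ for all $p\in K$. Apply Theorem 4.1 with this $\varepsilon$ and with $R>\max(1,D+\varepsilon)$. We get maps
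$$K\xrightarrow{\ \sigma\alpha\ }B_{1-\varepsilon}\xrightarrow{\ \pi\ }U\xrightarrow{\ \omega\ }K .$$
The homotopy from $\pi\sigma\alpha$ to $\alpha$ moves points by at most $\varepsilon$, so it stays in $U$. Hence the composition is homotopic to the identity. Rescale the cost so that $B_{1-\varepsilon}$ becomes $B_1$.

For large $N$ we have $\dim G>2\dim K$. By general position, $\sigma\alpha$ is then homotopic to an embedding $j:K\to B_1$. On $j(K)$, the map $\omega\pi$ is homotopic to $j^{-1}$. Since $K$ is a polyhedron, Borsuk's homotopy extension theorem extends $j^{-1}$ to $B_1$. This gives the retraction in item 4. $\square$

Below, coefficients are integers. We write $\check H$ for Čech cohomology and $\check H_c$ for its version with compact supports.

**Corollary 5.1.** *Let $A_1,\dots,A_p$ be finitely generated abelian groups. For all large $N$, each of the families F1–F3 contains a structure with the following properties, where $n=\dim G$ and $1\le j\le p$.*

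1. *$A_j$ is a direct summand of $H_j(B_1)$.*
2. *$A_j$ is a direct summand of $\check H^{n-1-j}(S_1)$. So $S_1$ is not homeomorphic to the sphere $S^{n-1}$ if some $A_j\ne0$.*
3. *In F2 and F3, $A_j$ is a direct summand of $\check H_c^{\,n-j}(\mathrm{Cut}\cap B_1)$.*

*Proof.* Take a product of circles and complexes $S^1\cup_lD^2$ with fundamental group $A_1$. Let $K$ be its wedge with simply connected Moore complexes having homology $A_j$ in degree $j$, for $2\le j\le p$. Complex conjugation on the factors of the product, extended by the identity, inverts $\pi_1(K)$. So $K$ is reversible by Proposition 5.1, and Theorem 5.1 gives item 1.

Compactify $G\cong\mathbb R^n$ to $S^n$. The ball $B_1$ is open and closed in $S^n\setminus S_1$. Thus $H_j(B_1)$ is a direct summand of $H_j(S^n\setminus S_1)$. For $n>p+1$, Alexander duality identifies the latter group with $\check H^{n-1-j}(S_1)$. This is item 2.

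In the Riemannian case, $B_1\setminus\mathrm{Cut}$ is contractible by K3. Duality in the oriented manifold $B_1$ gives
$$H_j(B_1)\cong H_j(B_1,B_1\setminus\mathrm{Cut})\cong\check H_c^{\,n-j}(\mathrm{Cut}\cap B_1). \qquad\square$$

### 5.4 Restrictions on the Cost and on the Step

Two elementary statements show that features of the construction cannot be dropped. The first contains the topological part of the sphere theorem of [3].

**Proposition 5.2.** *Let $G=V\rtimes\mathbb R^k$, where $V$ is a vector group. Suppose that $\Delta$ is the orthogonal sum of a subspace of $V$ and $\mathbb R^k$. Then there is a homeomorphism $\Phi$ from $G$ onto a Euclidean space with $|\Phi(q)|=d(e,q)$. For $k=1$ this conclusion holds for every structure.*

*Proof.* Write points as $(\mu,z)$ and controls as $(a,b)$, with $a\in V$ and $b=\dot z$. Use the norm on $\mathbb R^k$ given by $Q$, and any Euclidean norm on $V$. Then $d(e,(0,z))=|z|$.

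For fixed $b$, the endpoint $\mu$ is linear in $a$. Replacing $a$ by $\lambda a$ in a minimizer shows that
$$d(e,(\lambda\mu,z))<d(e,(\mu,z)),\qquad 0\le\lambda<1,\quad \mu\ne0 .$$
So $h(\mu,z)=\sqrt{d(e,(\mu,z))^2-|z|^2}$ increases continuously and strictly from $0$ to $\infty$ along each ray in $V$. Put $\Phi(\mu,z)=(h(\mu,z)\,\mu/|\mu|,\ z)$ and $\Phi(0,z)=(0,z)$. This is a proper continuous bijection, hence a homeomorphism.

For $k=1$, take as the factor $\mathbb R$ the subgroup generated by the orthogonal complement of $\Delta\cap V$ in $\Delta$. $\square$

Thus, in the family F1, nontrivial topology requires $N\ge2$ and a cost that couples the translational controls $a$ to the rotational controls $b$.

**Proposition 5.3.** *For each $s$ there is a constant $C(s)$ with the following property. For any structure on any simply connected nilpotent group of step at most $s$, every ball $B_r$ is contractible in $B_{C(s)r}$. No such constant works for all $s$.*

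*Proof.* Let $F$ be the simply connected free nilpotent Lie group of step $s$ whose Lie algebra has generators $Z_1,\dots,Z_s$. Consider the compact set
$$\Sigma=\Big\{\exp\Big(\pm\sum_{j=1}^s\lambda^jZ_j\Big)\ \Big|\ |\lambda|\le1\Big\}.$$
Sums of $s$ points of the curve $(\lambda,\dots,\lambda^s)$, $|\lambda|\le 1$, fill a set with nonempty interior in $\mathbb R^s$. So $\Sigma$ generates the abelianization of $F$. Since $F$ is nilpotent, $\Sigma$ generates $F$.

By Baire's theorem, every compact subset of $F$ lies in a power of $\Sigma$. Choose $C=C(s)$ so that $\exp(t\sum Z_j)\in\Sigma^C$ for $0\le t\le1$.

Now let $u$ be the control of a minimizer from $e$ to $q\in G$. By the Magnus expansion [13], which terminates in a nilpotent group, the control $\lambda u$ leads to $\exp\sum_{j=1}^s\lambda^jA_j$, with $A_j\in\mathfrak g$ independent of $\lambda$. The homomorphism $F\to G$ given by $Z_j\mapsto A_j$ therefore sends $\Sigma$ into the closed ball of radius $d(e,q)$. Hence
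$$d(e,\exp(t\log q))\le C\,d(e,q),\qquad 0\le t\le1,$$
and the homotopy $\exp(t\log q)$ contracts $B_r$ in $B_{Cr}$.

The last assertion follows from Corollary 4.1 for the family F3. $\square$

## 6 Conclusion

The finite connected complexes that are homotopy retracts of balls in connected Lie groups are exactly the reversible ones. All of them already occur for products of the control system on SH(2) with a coupled quadratic cost, and for Riemannian metrics on $\mathrm{SH}(2)^N$ and $\mathrm{UT}(N)$. So the simple topology of spheres and cut loci on SH(2) and Sol does not extend to simply connected solvable or nilpotent groups in general.

Three questions are not settled here. We give no estimate of $N$, and the least $N$ for which a ball in $\mathrm{SH}(2)^N$ can fail to be contractible is not determined. We describe the retracts of balls, but not their full homotopy types. Finally, the homology that we construct has degree small compared with $\dim G$, so it does not decide whether a sphere in these groups can be disconnected.
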